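# Sample-Efficient Equilibrium Selection in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic economic and multi-agent systems often have many equilibria, and one usually cares about a particular one, such as the best or the worst. Existing learning algorithms for Markov games return an arbitrary equilibrium. The general way to select one is to evaluate all strategies uniformly, at a cost quadratic in the number of states. We determine the sample complexity of equilibrium selection up to logarithmic factors. With $S$ states, $A$ joint actions and horizon $H$, $\tilde\Theta(H^4SA/\varepsilon^2)$ simulator queries are necessary and sufficient to learn the entire set of subgame-perfect payoffs, up to an unavoidable gap, together with strategies attaining them. Selecting among the simpler *Markov* equilibria is harder and takes $\tilde\Theta(H^4S^2A/\varepsilon^2)$ queries. The same separation holds for Nash equilibria under online exploration. In linear Markov games, the first task has a cost independent of $S$, while the second needs $\Omega(S)$ queries even in dimension two.

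## 1 Introduction

Markets, supply chains and shared resources are commonly modeled as general-sum Markov games. A regulator studying a simulated oligopoly wants to know how much the firms can earn in their most collusive equilibrium. A platform coordinating its users wants the equilibrium with the highest welfare. Finding *some* equilibrium answers neither question.

Selection is statistically delicate because equilibrium payoffs jump under arbitrarily small changes of the game. Bai, Jin, Wang and Xiong [5] isolated this difficulty for Stackelberg games. Their remedy is a sandwich: the empirical $3\varepsilon/4$-best responses include all true $\varepsilon/2$-best responses and are all true $\varepsilon$-best responses. Optimizing a second objective over the empirical set then gives the right answer up to a gap that no algorithm can close. They also remark that Nash-finding algorithms offer no control over which equilibrium they return.

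That remark leaves open what such control costs. To our knowledge, the only general approach is uniform evaluation, which takes $\tilde O(H^3S^2A/\varepsilon^2)$ episodes with the best reward-free methods [8, 16, 18]. We know of no lower bound beyond the single-agent one, which is linear in $S$.

In this work we carry the sandwich from best responses to equilibria, and show that the answer depends on whether strategies have memory.

- With a simulator, we sandwich the whole set of subgame-perfect payoffs using $\tilde O(H^4SA/\varepsilon^2)$ queries, the cost of solving one MDP. Markov selection needs $\tilde\Omega(H^4S^2A/\varepsilon^2)$ queries, even to get within a factor two of one player's best equilibrium payoff. Both rates are tight (Section 4).
- With online exploration, the corresponding rates for Nash equilibria are $\tilde\Theta(H^3SA/\varepsilon^2)$ and $\tilde\Theta(H^3S^2A/\varepsilon^2)$ episodes for small $\varepsilon$ (Section 5).
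- For $m$-player linear Markov games of dimension $d$, $\tilde O(md^2H^5/\varepsilon^2)$ queries suffice. No bound independent of $S$ is possible for Markov selection (Sections 3 and 6).

### 1.1 Related work

**Learning equilibria in Markov games.** Liu et al. [16] find some Nash or correlated equilibrium in $\tilde O(H^4S^2A/\varepsilon^2)$ episodes. Later algorithms find some correlated or coarse correlated equilibrium at a cost linear in $S$, without enumerating joint actions [9, 14]. These guarantees do not compare the output with other equilibria. For normal-form games, uniform estimation yields two-sided containments of equilibrium sets [3]. Closest to our problem are [5] and Gan et al. [7], who learn optimal commitments through reward-free exploration.

**Computing payoff sets.** For a known game, equilibrium payoffs obey a set-valued recursion [1]. It can be approximated along finitely many directions [10, 17, 19], and extremal equilibria can be described through welfare weights [2]. Our planner is of this type. What we add is that a suitable version of it does not overfit, although general equilibria of the empirical game do.

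**Statistical tools.** Linear dependence on $S$ is known for single-agent planning with small families of rewards [15, 22]. Our quadratic potential is a form of the total-variance argument [4], and resembles the one in [12]. Our exploration combines [8] with multiplicative model estimates [23] and logarithmic designs [15, 20]. Our main lower bound uses the moment matching behind $L_1$-norm estimation [6, 13, 21].

## 2 Preliminaries

**Markov games.** A game $G$ has $m$ players, horizon $H$, $S$ states and an initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size at least two, and $A=\prod_i|\mathcal A_i|$. Playing joint action $b$ in state $s$ at step $h$ produces rewards $r\in[0,1]^m$ and a next state $s'$ from an unknown law. We write $\mathbb E_{h,s,b}$ for its expectation. A *query* returns one draw from a chosen $(h,s,b)$. The notation $\tilde O$ hides factors polylogarithmic in $H,S,A,1/\varepsilon,1/\delta$. Outside Section 6 this includes $m\le\log_2A$.

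**Strategy profiles.** Players observe past states and actions, and have public randomization. A *profile* $\sigma$ at $(h,s)$ is defined recursively. It consists of a distribution $\alpha$ over joint actions and, for each $(a,b,s')$, a finitely supported lottery $\sigma[a,b,s']$ over profiles at $(h+1,s')$.

A recommendation $a\sim\alpha$ is drawn, player $i$ sees $a_i$, and the players choose $b$. Then $a,b,s'$ are announced, and the next profile is drawn publicly from $\sigma[a,b,s']$. All our results hold in each of two variants:

- *Independent play.* Every $\alpha$ is a product distribution and the lotteries do not depend on $a$. These are ordinary behavior strategies.
- *Correlated play.* There is no restriction.

A profile is *Markov* if the distribution $\alpha$ used at each node depends only on $(h,s)$.

**Values and equilibria.** Let $V_i(\sigma)$ be player $i$'s expected return, and $W_i(\sigma)$ her best return under any unilateral deviation. Write $z(\sigma)=(V(\sigma),W(\sigma))\in\mathbb R^{2m}$, extended linearly to lotteries. Backward induction gives

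$$z(\sigma)=F(\alpha,u),\qquad u(a,b)=\mathbb E_{h,s,b}\big[(r,r)+z(\sigma[a,b,s'])\big],\tag{1}$$

where

$$F_i(\alpha,u)=\sum_a\alpha(a)u_i(a,a),\qquad F_{m+i}(\alpha,u)=\max_{\kappa:\mathcal A_i\to\mathcal A_i}\sum_a\alpha(a)\,u_{m+i}\big(a,(\kappa(a_i),a_{-i})\big).$$

A profile is *$\varepsilon$-Nash* if $W_i(\sigma)-V_i(\sigma)\le\varepsilon$ for all $i$. It is *$\varepsilon$-subgame-perfect* if this also holds at all its descendants. A lottery has either property if every profile in its support does. "Equilibrium" means subgame-perfect equilibrium unless stated otherwise. An exact Markov equilibrium exists from every $(h,s)$, by backward induction.

**Selection up to the gap.** Let $\mathcal E_\varepsilon\subset\mathbb R^m$ be the set of payoffs of $\varepsilon$-equilibrium lotteries at $(1,s_1)$. An *objective* $f:\mathbb R^m\to\mathbb R$ is any function that is 1-Lipschitz in $\|\cdot\|_\infty$. Examples are average welfare, its negative, and the smallest payoff. Put

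$$\mathrm{OPT}_\varepsilon=\sup_{\mathcal E_\varepsilon}f,\qquad \mathsf{gap}_\varepsilon=\mathrm{OPT}_\varepsilon-\mathrm{OPT}_0 .$$

*Selection* asks for an $\varepsilon$-equilibrium $\hat\sigma$ with $f(V(\hat\sigma))\ge\mathrm{OPT}_0-\varepsilon$. In *Markov selection*, both the output and the benchmark are restricted to Markov profiles.

Our main algorithm returns more. An *$\varepsilon$-sandwich* is a polytope $\hat{\mathcal E}$, with a lottery $\sigma_v$ for each $v\in\hat{\mathcal E}$, such that:

- **(S1)** every point of $\mathcal E_{\varepsilon/2}$ is within $\varepsilon/4$ of $\hat{\mathcal E}$ in $\|\cdot\|_\infty$;
- **(S2)** every $\sigma_v$ is an $\varepsilon$-equilibrium with $\|V(\sigma_v)-v\|_\infty\le\varepsilon/4$.

Maximizing $f$ over $\hat{\mathcal E}$ solves selection for all objectives at once. It also gives

$$\mathrm{OPT}_0-\varepsilon/4\le\max_{\hat{\mathcal E}}f\le\mathrm{OPT}_0+\mathsf{gap}_\varepsilon+\varepsilon/4.$$

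The gap cannot be dropped. For any sample size, the proof of [5, Theorem 1] gives two statistically indistinguishable two-step games in which the leader's equilibrium payoffs are $1$ and $1/2$.

## 3 Warm-up: two-step games

Consider a game with states $(j,\pm)$ for $j\in[k]$, and hidden signs $\xi_1,\dots,\xi_k$. At step 1, player 2 works or shirks, and $j$ is drawn uniformly.

- Working gives player 1 reward $1$ and leads to $(j,\xi_j)$.
- Shirking gives player 2 reward $1/2$ and leads to $(j,-\xi_j)$.

At step 2, player 1 may pay player 2 a reward of $1$, at no cost to herself. All other rewards are zero.

**Theorem 1 (Hardness of Markov selection).** *Let $f(v)=v_1$ and $\varepsilon\le1/8$. For any algorithm making at most $k/8$ queries, there are signs on which it solves Markov selection with probability at most $e^{-k/128}$.*

The proof is in Appendix A. In the empirical game, player 1 can induce work by paying exactly at the states sampled under work. This equilibrium is overfitted, so the sandwich of [5] fails for equilibrium *strategies* at this sample size. With memory, "pay if and only if player 2 worked" gives the same payoff without any data. This suggests sandwiching equilibrium *payoffs*, and representing each payoff by a strategy that cannot overfit.

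## 4 Markov games with a simulator

### 4.1 Algorithm description

Fix $\varepsilon\in(0,H]$ and put $\rho=\varepsilon/(64H)$ and $\eta=\varepsilon/(200H^2)$. Let

$$\Theta^\star=\{\theta\in\mathbb R^{2m}:\|\theta\|_1\le1,\ \theta_{m+1},\dots,\theta_{2m}\le0\}.$$

Let $\Theta\subset\Theta^\star$ be a $(\rho/H)$-net in $\|\cdot\|_1$, with $|\Theta|\le(3H/\rho)^{2m}$. We call its elements *modes*, and set $L=\log(100mHS^2A|\Theta|/\delta)$.

The *backup* of a function $g$ from states to $\mathbb R^{2m}$ is $T_hg(s,b)=\mathbb E_{h,s,b}[(r,r)+g(s')]$.

> **Algorithm 1: Plan$(\hat T,\tau)$**, for estimated backups $\hat T$ and a tolerance $\tau$.
>
> Set $z^\theta_{H+1}\equiv0$. For $h=H,\dots,1$, each state $s$ and each mode $\theta$:
>
> 1. Choose $\alpha$ and distributions $q(\cdot\mid a,b)$ on $\Theta$ to maximize $\theta\cdot F(\alpha,u)$, where
> $$u(a,b)=\sum_{\theta'}q(\theta'\mid a,b)\,\hat T_hz^{\theta'}_{h+1}(s,b),$$
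> subject to $F_{m+i}(\alpha,u)-F_i(\alpha,u)\le\tau$ for all $i$. Under independent play, $\alpha$ must be a product and $q$ must not depend on $a$.
> 2. Let $z_h^\theta(s)$ be $F(\alpha,u)$ at the maximizer, with ties broken by a fixed rule.
> 3. Let $\sigma_h^\theta(s)$ be the profile that plays $\alpha$, draws $\theta'\sim q(\cdot\mid a,b)$, and continues with $\sigma^{\theta'}_{h+1}(s')$.
>
> Output the convex hull $\hat{\mathcal E}$ of the first $m$ coordinates of the vectors $z_1^\theta(s_1)$. Attach to each point a corresponding lottery over the $\sigma_1^\theta(s_1)$.

We call a family of profiles of the form in step 3 an *automaton*. Its essential feature is that **the next mode may depend on the actions but not on the next state**. Each transition law is therefore integrated against only $2m|\Theta|$ functions. In the example of Section 3, a Markov strategy can choose among $2^S$ payment rules.

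### 4.2 Main result

Query every $(h,s,b)$ a total of $N=\lceil320HL/(\eta\varepsilon)\rceil$ times, and let $\hat G$ be the game given by the empirical laws. Run Algorithm 1 with the backups of $\hat G$ and $\tau=3\varepsilon/4$.

**Theorem 2 (Learning all equilibrium payoffs).** *For every Markov game and $\varepsilon\in(0,H]$, this procedure makes $O(H^4SAL/\varepsilon^2)=\tilde O(H^4SA/\varepsilon^2)$ queries and outputs an $\varepsilon$-sandwich with probability at least $1-\delta$.*

**Computation.** Under correlated play, step 1 is a linear program of size $\mathrm{poly}(A,|\Theta|)$ in the variables $\alpha(a)q(\theta'\mid a,b)$. Indeed, $F_i$ is linear in these variables, $F_{m+i}$ is a sum of maxima of linear functions, and $\theta_{m+i}\le0$. For fixed $m$, we thus solve polynomially many linear programs of polynomial size. Under independent play, step 1 includes optimizing over approximate Nash equilibria of a matrix game, and we claim no efficiency.

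For comparison, standard uniform evaluation gives the following.

**Proposition 3.** *Markov selection can be solved with probability $1-\delta$ using $\tilde O(H^4S^2A/\varepsilon^2)$ queries.*

**Lower bounds.** Both rates are optimal up to logarithmic factors.

**Theorem 4 (Lower bounds).** *There is an absolute constant $C$ such that the following holds. Let $A\ge4$ be even, $S\ge C\log^3(HSA)$, $H\ge C\log S$ and $\varepsilon\le H/(C\log^2S)$. Let $f(v)=v_1$. Suppose an algorithm makes at most $n$ queries and succeeds with probability at least $2/3$ on every two-player game of these sizes.*

*(a) For selection, $n\ge H^4SA/(C\varepsilon^2\log^2S)$.*

*(b) For Markov selection, $n\ge H^4S^2A/(C\varepsilon^2\log^4S)$. This holds even if the output need only attain $\mathrm{OPT}_0/2$.*

*Both statements also hold for Nash equilibria.*

A Markov strategy has too few parameters for an argument that reads the whole model off the output. Part (b) instead hides, among many actions, one whose effect on the next state is visible enough to be rewarded. Ruling out each of the others requires estimating a total variation distance on $\Theta(S)$ states. Proofs for this section are in Appendix B.

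## 5 Online exploration

**Setting.** The learner now controls all players in episodes that start at $s_1$. Subgames that cannot be reached cannot be learned, so in this section "equilibrium" means Nash equilibrium. Accordingly, Algorithm 1 imposes its constraint only at $h=1$.

**Theorem 5 (Online selection).** *For $\varepsilon\in(0,1]$, with probability $1-\delta$, an $\varepsilon$-sandwich can be learned in*

$$\tilde O\big(H^3SA/\varepsilon^2+\mathrm{poly}(H,S,A)/\varepsilon\big)$$

*episodes. Markov selection can be solved in $\tilde O(H^3S^2A/\varepsilon^2+\mathrm{poly}(H,S,A)/\varepsilon)$ episodes.*

The exploration procedure and the proof are in Appendix C.

**Sample complexity.** One episode can be simulated by $H$ queries, so Theorem 4 shows that both leading terms are optimal. For small $\varepsilon$, we learn all Nash payoffs with a factor $HS$ fewer episodes than the bound of [16] for finding one equilibrium. Their output is Markov. By Theorem 4(b), no selection algorithm with our dependence on $S$ can have that property.

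## 6 Linear Markov games

**Setting.** We return to the simulator and to subgame perfection. Suppose there are known features $\chi_h(s,b)\in\mathbb R^d$ such that $\mathbb E_{h,s,b}[r_i+g(s')]$ is linear in $\chi_h(s,b)$ for every $h$, $i$ and $g$.

**Algorithm and guarantee.** As in [5, 11], we query only a core set at each step. We estimate the backups by weighted least squares and run Algorithm 1 with $\tau=3\varepsilon/4$.

**Theorem 6 (Linear games).** *With probability $1-\delta$, this yields an $\varepsilon$-sandwich from $\tilde O(md^2H^5/\varepsilon^2)$ queries, with no dependence on $S$ or $A$.*

The proof is in Appendix D. The game of Theorem 1 is linear with $d=2$: at each step, take the indicator vector of the one action that matters. Markov selection therefore needs $\Omega(S)$ queries in this class.

## 7 Conclusion

With observed actions and public randomization, learning all equilibrium payoffs of a Markov game, up to the gap, costs as much as solving one MDP over joint actions. Requiring Markov strategies multiplies the cost by $S$. We leave open the optimal rate for linear games, the lower-order term in Theorem 5, and selection without public randomization.

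## A Proofs for Section 3

**Proof of Theorem 1.** Working, with payment exactly at the states $(j,\xi_j)$, is an exact Markov equilibrium with $V_1=1$.

For the output profile, let $t_j\in[-1,1]$ be the probability of payment at $(j,+)$ minus that at $(j,-)$. Put $Z=k^{-1}\sum_j\xi_jt_j$. Player 2 works with probability $V_1$, so always shirking gains $V_1(1/2-Z)$. Success requires $V_1\ge1/2$ and a gain of at most $1/8$. Hence it requires $Z\ge1/4$.

Draw the signs uniformly. Each query reveals at most one sign, so the revealed signs contribute at most $1/8$ to $Z$. Given the transcript and the output, the other signs are independent and uniform. By Hoeffding's inequality, they contribute at least $1/8$ with probability at most $e^{-k/128}$. ∎

## B Proofs for Section 4

### B.1 Automata represent all equilibrium payoffs

**Lemma B.1.** *Fix any game and $\tau\ge4H\rho$. Suppose each backup $\hat T_hz_{h+1}^\theta(s,b)$ used by Algorithm 1 lies in $[0,H-h+1]^{2m}$ and is within $\rho$ of $T_hz_{h+1}^\theta(s,b)$ in $\|\cdot\|_\infty$. Then every program in step 1 is feasible, and:*

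*(i) $\|z(\sigma_h^\theta(s))-z_h^\theta(s)\|_\infty\le H\rho$. The error is zero if the backups are exact.*

*(ii) Every point of $\mathcal E_{\tau-4H\rho}$ is within $3H\rho$ of $\hat{\mathcal E}$.*

*The same holds for Nash equilibria if the constraint is imposed only at $h=1$.*

*Proof.* Define

$$D(z,z')=\max_{\theta\in\Theta^\star}\theta\cdot(z-z')=\max_{i\le m}\max\{|z_i-z_i'|,\ z'_{m+i}-z_{m+i}\}.$$

We use two facts.

*Mixing.* Let $u$ and $(y^\theta)_{\theta\in\Theta}$ lie in $[0,H]^{2m}$, with $\theta\cdot u\le\theta\cdot y^\theta+e$ for all $\theta\in\Theta$. The minimax theorem gives

$$\min_qD\Big(u,\sum_{\theta'}q(\theta')y^{\theta'}\Big)=\max_{\theta\in\Theta^\star}\min_{\theta'\in\Theta}\theta\cdot(u-y^{\theta'})\le e+\rho.\tag{2}$$

For the inequality, take $\theta'$ to be a net point nearest to $\theta$.

*Monotonicity.* If $D(u(a,b),u'(a,b))\le e$ for all $a,b$, then $D(F(\alpha,u),F(\alpha,u'))\le e$. This holds because $F_i$ is an average and $F_{m+i}$ is a maximum of averages. For the same reason, $F$ is nonexpansive in $\|\cdot\|_\infty$.

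Let $e_h=2\rho(H-h+1)$. We show by backward induction that the programs at step $h$ are feasible, and that every $(\tau-4H\rho)$-equilibrium $\sigma$ at $(h,s)$ satisfies

$$\theta\cdot z(\sigma)\le\theta\cdot z_h^\theta(s)+e_h\qquad\text{for all }\theta\in\Theta.\tag{3}$$

This is trivial at $H+1$, and it passes from profiles to lotteries by linearity. Take such a profile at $(h,s)$, with $\alpha$ and $u$ as in (1). Applying (3) at each next state gives

$$\theta\cdot u(a,b)\le\theta\cdot T_hz_{h+1}^\theta(s,b)+e_{h+1}\le\theta\cdot\hat T_hz_{h+1}^\theta(s,b)+e_{h+1}+\rho.$$

By (2), some $q(\cdot\mid a,b)$ mixes the estimated backups into a vector $u'(a,b)$ with $D(u(a,b),u'(a,b))\le e_h$. Under independent play, $u$ does not depend on $a$, so we may choose $q$ likewise.

Monotonicity gives $D(z(\sigma),F(\alpha,u'))\le e_h$. Therefore

$$F_{m+i}(\alpha,u')-F_i(\alpha,u')\le\tau-4H\rho+2e_h\le\tau.$$

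So $(\alpha,q)$ is feasible, and comparing it with the maximizer proves (3). Since an exact equilibrium exists at every $(h,s)$, every program is feasible.

Applying (2) to (3) at $(1,s_1)$ gives (ii), because $e_1+\rho\le3H\rho$. Part (i) follows from (1) and nonexpansiveness, since each step adds at most one backup error. In the Nash case there is no constraint for $h>1$, and the induction proves (3) there for all profiles. ∎

### B.2 Transferring an automaton between games

Let $\phi(x)=x-\eta x^2$ and $\psi(x)=x+\eta x^2$. Since $\eta\le1/(2H)$, both are nondecreasing and 2-Lipschitz on $[0,H]$, with values in $[0,3H/2]$. For two expectations $\mathbb E,\mathbb E'$ and a variable $X\in[0,H]$, consider the condition

$$\mathbb E'\phi(X)\le\phi(\mathbb EX)+\beta,\qquad\mathbb E'\psi(X)\ge\psi(\mathbb EX)-\beta.\tag{4}$$

**Lemma B.2.** *Fix $X\in[0,H]$, let $\hat{\mathbb E}$ average $N$ independent draws, and put $\beta=\min\{2H,10L/(\eta N)\}$. With probability at least $1-6e^{-L}$, condition (4) holds for both ordered pairs $(\mathbb E,\hat{\mathbb E})$ and $(\hat{\mathbb E},\mathbb E)$.*

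*Proof.* If $\beta=2H$, condition (4) holds for any two laws. This covers $N=0$. Otherwise let $v=\operatorname{Var}X$. Each $Y\in\{X,\phi(X),\psi(X)\}$ has variance at most $4v$. By Bernstein's inequality, with the stated probability all three satisfy

$$|\hat{\mathbb E}Y-\mathbb EY|\le\sqrt{8vL/N}+HL/N\le(\eta v+\beta)/2.$$

We also have

$$\mathbb E\phi(X)=\phi(\mathbb EX)-\eta v,\qquad \mathbb E\psi(X)=\psi(\mathbb EX)+\eta v.$$

With the bounds for $\phi(X)$ and $\psi(X)$, these identities give (4) for $(\mathbb E,\hat{\mathbb E})$. By the bound for $X$, replacing $\mathbb EX$ with $\hat{\mathbb E}X$ changes $\phi$ and $\psi$ by at most $\eta v+\beta$. The identities then give (4) for $(\hat{\mathbb E},\mathbb E)$. ∎

**Lemma B.3.** *Let an automaton have values $z_h^\theta(s)$ in a game $G$ and $\bar z_h^\theta(s)$ in a game $G'$, whose expectations are $\mathbb E$ and $\mathbb E'$. Suppose that at each $(h,s,b)$, condition (4) holds with $\beta=\beta(h,s,b)$ for every coordinate $X$ of every $(r,r)+z_{h+1}^\theta(s')$. Suppose also that $U_{H+1}=0$ and*

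$$U_h(s)\ge\min\Big\{2H,\ \max_b\big[\beta(h,s,b)+2\eta H+\mathbb E'_{h,s,b}U_{h+1}(s')\big]\Big\}.$$

*Then $\|\bar z_h^\theta(s)-z_h^\theta(s)\|_\infty\le U_h(s)$.*

*Proof.* Since $\phi(x)\le x\le\psi(x)$, it suffices to prove, coordinatewise,

$$\psi(z_h^\theta(s))-U_h(s)\le\bar z_h^\theta(s)\le\phi(z_h^\theta(s))+U_h(s).$$

We use backward induction. The claim is trivial if $U_h(s)\ge2H$, so assume otherwise. For $r\in[0,1]$ and $x\in[0,H-1]$,

$$r+\phi(x)\le\phi(r+x)+2\eta H,\qquad r+\psi(x)\ge\psi(r+x)-2\eta H.$$

Fix $b$, a next mode and a coordinate. Let $y=\mathbb EX$ be the corresponding backup in $G$, and $\bar y$ the one in $G'$. The induction hypothesis and (4) give

$$\bar y\le\mathbb E'\phi(X)+2\eta H+\mathbb E'U_{h+1}\le\phi(y)+U_h(s).$$

In the same way, $\bar y\ge\psi(y)-U_h(s)$.

Each coordinate of $z_h^\theta(s)$ is an average, or a maximum of averages, of such backups. The weights are the same in both games. Both inequalities survive these operations, because $\phi$ is concave, $\psi$ is convex, and both are nondecreasing. ∎

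### B.3 Proof of Theorem 2

Let $\hat\Sigma$ be the automaton computed from $\hat G$. For the analysis, let $\Sigma$ be the automaton that Algorithm 1 would compute from the exact backups of $G$, with tolerance $\varepsilon/2+4H\rho=9\varepsilon/16$.

The values of $\Sigma$ in $G$ do not depend on the data. The step-$(h+1)$ values of $\hat\Sigma$ in $\hat G$ depend only on samples from steps after $h$. So Lemma B.2 applies to both families at every $(h,s,b)$. The total failure probability is at most $24mHSA|\Theta|e^{-L}\le\delta$.

Our choice of $N$ gives $\beta\le\varepsilon/(32H)$. Apply Lemma B.3 from $G$ to $\hat G$ for $\Sigma$, and from $\hat G$ to $G$ for $\hat\Sigma$, with $U_h=(H-h+1)(\beta+2\eta H)$. We obtain:

$$\text{the values of each of }\Sigma,\hat\Sigma\text{ differ between }G\text{ and }\hat G\text{ by at most }\varepsilon/16.\tag{5}$$

*Property (S2).* The profiles of $\hat\Sigma$ are $3\varepsilon/4$-equilibria of $\hat G$. By (5), they are $7\varepsilon/8$-equilibria of $G$, and their payoffs are within $\varepsilon/16$ of the computed ones.

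*Property (S1).* Let $v\in\mathcal E_{\varepsilon/2}$.

1. By Lemma B.1 in $G$, some lottery over $\Sigma$ is a $9\varepsilon/16$-equilibrium with payoff within $3H\rho$ of $v$.
2. By (5), it is an $11\varepsilon/16$-equilibrium of $\hat G$, and its payoff moves by at most $\varepsilon/16$.
3. Since $11\varepsilon/16=3\varepsilon/4-4H\rho$, Lemma B.1 in $\hat G$ puts that payoff within $3H\rho$ of $\hat{\mathcal E}$.

The total distance is at most $6H\rho+\varepsilon/16<\varepsilon/4$. ∎

### B.4 Proof of Proposition 3

Increase $L$ by $S\log(1+1/\eta)$. By a union bound, Lemma B.2 then holds for all $X=r_i+g(s')$ where $g$ takes values in $[0,H-1]$ that are multiples of $\eta H$. Rounding down extends (4) to all $g$ with values in $[0,H-1]$, with $\beta+4\eta H$ in place of $\beta$.

A Markov profile is an automaton with one mode. By Lemma B.3, its values in $G$ and $\hat G$ differ by at most $\varepsilon/32+6\eta H^2\le\varepsilon/8$. Hence the Markov $3\varepsilon/4$-equilibria of $\hat G$ include all Markov $\varepsilon/2$-equilibria of $G$, and are all $\varepsilon$-equilibria of $G$. Output the one with the best empirical objective. ∎

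### B.5 Proof of Theorem 4

**Construction of hard instances.** Player 1 has $A/2$ actions, and player 2 can work or shirk. Let $J$ be the largest power of two that is at most $S/4$. For large $C$ we have $J\ge100$. Set

$$\ell=1+\log_2J,\quad B=\lfloor H/(4\ell)\rfloor\ge H/(8\ell),\quad R=\lfloor H/2\rfloor,\quad p=1/(2B).$$

Play consists of $B$ blocks of $\ell$ steps. In each block, player 1 walks deterministically from the root of a binary tree to one of its $J$ leaves. Both players then act at the leaf. An *arm* is a pair consisting of a leaf and an action of player 1, so each block has $M=JA/2$ arms.

With probability $1-p$, play moves from the leaf to the root for the next block. After the last block it moves to an absorbing null state instead. With probability $p$, play *exits* to a state $(j,\pm)$, where $j\in[k]$ and $k\le S/8$.

Each arm of each block has a parameter $\mu\in[-1,1]^k$. Conditional on exit, state $(j,\pm)$ has probability $(1\pm\mu_j)/(2k)$ under work and $1/(2k)$ under shirking.

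From $(j,\pm)$, play moves to the null state or to an absorbing *paid* state. The paid state yields rewards only in the last $R$ steps, all of which come after these moves. Unspecified rewards are zero, and unspecified transitions go to the null state. The game has at most $S$ states. Block $t$ is reached with probability $(1-p)^{t-1}\ge1/2$ under every profile.

In each block, independently, choose one *special* arm uniformly. Draw its parameter from a prior $\Pi_1$, and all other parameters independently from $\Pi_0$. Let $Y_t$ be the probability that the output visits the special arm's leaf in block $t$, conditional on reaching that block. The output determines the conditional law of the leaf, whatever the parameters are.

**Lemma B.4.** *Suppose the laws of $T$ work samples from one arm under $\Pi_0$ and $\Pi_1$ are within $1/100$ in total variation. If $n\le10^{-4}BM(T+1)$, then $\mathbb E[B^{-1}\sum_tY_t]\le0.04$.*

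*Proof.* Put $n_0=M(T+1)/100$. At most $B/100$ blocks receive more than $n_0$ queries.

Fix a block and an arm $x$. Define $Y^x$ as the output's conditional probability of visiting the leaf of $x$ in this block. Set $Y^x=0$ if the block receives more than $n_0$ queries.

Compare the run in which $x$ is special with a null run in which this block has no special arm. Couple them so that all randomness agrees except the work samples of $x$, and the first $T$ of those agree with probability at least $0.99$. On that event, $Y^x$ is the same in both runs unless the null run queries $x$ more than $T$ times among its first $\lfloor n_0\rfloor$ queries to the block. This happens for at most $n_0/(T+1)=M/100$ arms.

In the null run, the average of $Y^x$ over $x$ is at most $1/J\le1/100$. Averaging over arms and blocks, and adding the four terms of size $1/100$, proves the lemma. ∎

**Proof of (a).** Take $k=1$ and $\gamma=64\varepsilon/R\le1$. Let $\Pi_0$ and $\Pi_1$ be point masses at $0$ and $\gamma$. State $(1,+)$ leads to the paid state, which gives both players reward $1$ in each of the last $R$ steps. State $(1,-)$ leads to the null state.

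The players have common payoffs, so an optimal joint policy is an exact equilibrium. Working at the special arm adds $pR\gamma/2=16\varepsilon/B$ to the payoff, conditional on reaching the block. The output therefore loses at least $(8\varepsilon/B)\sum_t(1-Y_t)$. Success implies $B^{-1}\sum_tY_t\ge7/8$.

The $\chi^2$-divergence of one sample is $p\gamma^2$. For $T=\lfloor10^{-4}/(p\gamma^2)\rfloor$, the total variation is at most $\frac12\sqrt{(1+p\gamma^2)^T-1}<1/100$. Since $(2/3)(7/8)>0.04$, Lemma B.4 gives

$$n=\Omega\big(BM/(p\gamma^2)\big)=\Omega\big(H^4SA/(\varepsilon^2\log^2S)\big).$$

**Proof of (b).** We use the following fact, which combines [6, Lemma 1] with Bernstein's lower bound on polynomial approximation of $|x|$. There is $c_0>0$ such that, for each even $K\ge2$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and

$$\mathbb E_{\nu_1}|x|-\mathbb E_{\nu_0}|x|\ge c_0/K.$$

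Take $k=\lfloor S/8\rfloor$, $K=2\lceil\log_2k\rceil+16$ and $\gamma=128K\varepsilon/(c_0R)$. For large $C$ we have $\gamma\le1/\ell$. Under $\Pi_i$, the coordinates $\mu_j/\gamma$ are independent with law $\nu_i$. Put

$$u_0=\gamma\Big(\mathbb E_{\nu_0}|x|+\frac{c_0}{4K}\Big),\qquad u_1=\gamma\Big(\mathbb E_{\nu_1}|x|-\frac{c_0}{4K}\Big),$$

so that $u_1-u_0\ge64\varepsilon/R$.

Call the game *good* if $k^{-1}\|\mu\|_1\ge u_1$ for all special arms and $k^{-1}\|\mu\|_1\le u_0$ for all others. By Hoeffding's inequality and the assumption on $S$, the game fails to be good with probability at most $BM\exp(-kc_0^2/(8K^2))\le0.1$.

*Rewards.* At a leaf, work gives player 1 reward $1$. Shirking gives player 2 reward $Ru_1/(4B)\le\ell\gamma\le1$. At $(j,\pm)$, player 1 chooses between the null and paid states. The paid state gives player 2 reward $1$ in each of the last $R$ steps.

*Incentives.* Fix a Markov profile and a block. Let $\zeta_j\in[-1,1]$ be the probability of payment at $(j,+)$ minus that at $(j,-)$, just after this block. At an arm with parameter $\mu$, player 2's advantage from working is

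$$\frac R{4B}\Big(\frac1k\sum_j\mu_j\zeta_j-u_1\Big).\tag{6}$$

In a good game, this is at most $-16\varepsilon/B$ at every nonspecial arm.

Now let player 1 head for the special arm whenever she can, and pay exactly at the states $(j,\operatorname{sign}\mu_j)$ for that arm's $\mu$. Let player 2 work only at the special leaf. By (6), player 2 is best responding everywhere. Player 1 is too, since her reward depends only on whether player 2 works. This is an exact Markov equilibrium with the largest possible $V_1$, so

$$\mathrm{OPT}_0=\sum_t(1-p)^{t-1}\ge B/2\ge2\varepsilon.$$

Consider any Markov $\varepsilon$-Nash profile with $V_1\ge\mathrm{OPT}_0/2$. Conditional on reaching block $t$, let $w_t$ be the probability of work, and $w_t'$ the probability of work at a nonspecial leaf. Then $\sum_tw_t\ge V_1\ge B/4$.

Suppose player 2 deviates by shirking at every nonspecial leaf. Because the profile is Markov, this changes neither the payment rules nor play in later blocks. It gains at least $(8\varepsilon/B)\sum_tw_t'$, so $\sum_tw_t'\le B/8$. Hence $\sum_tY_t\ge\sum_t(w_t-w_t')\ge B/8$. A successful algorithm therefore has

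$$\mathbb E\Big[B^{-1}\sum_tY_t\Big]\ge0.9\cdot\frac23\cdot\frac18>0.04.$$

*Indistinguishability.* Take $T=\lfloor k/(p\gamma^2)\rfloor$ samples from one arm. Condition on which samples exit and on their indices $j$. This information has the same law under both priors, and given it the signs for different $j$ are independent.

Suppose index $j$ appears $n_j$ times. Relative to the uniform law, its signs $y\in\{\pm1\}^{n_j}$ have density

$$\sum_{I\subseteq[n_j]}\gamma^{|I|}\,\mathbb E_{\nu_i}[x^{|I|}]\prod_{l\in I}y_l$$

under $\Pi_i$. The terms with $|I|\le K$ agree for $i=0,1$. By Cauchy–Schwarz and Parseval, the total variation for index $j$ is at most

$$\Big(\sum_{l>K}\binom{n_j}{l}\gamma^{2l}\Big)^{1/2}.$$

Since $n_j\sim\mathrm{Bin}(T,p/k)$, we have $\gamma^{2l}\,\mathbb E\binom{n_j}{l}\le(Tp\gamma^2/k)^l/l!\le1/l!$. Summing over $j$ and using Jensen's inequality bounds the total variation by

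$$k\sqrt{2/(K+1)!}\le\sqrt2\,k\,2^{-K/2}<1/100.$$

Lemma B.4 now gives

$$n=\Omega\big(BMk/(p\gamma^2)\big)=\Omega\big(H^4S^2A/(\varepsilon^2\log^4S)\big).$$

Both parts used the output's incentives at most at the root, and their benchmarks attain the largest possible $V_1$. They therefore also cover Nash equilibria. ∎

## C Proofs for Section 5

Write $x=(h,s,b)$, and let $d^\pi(x)$ be the probability that a joint policy $\pi$ visits $x$. Put $\omega=\varepsilon/(800H^2)$.

**A coarse model.** By [8, Theorem 3.3], $\tilde O(\mathrm{poly}(H,S,A)/\omega)$ episodes yield, with probability $1-\delta/2$, a mixture of policies $\mu$ such that

$$d^\pi(x)\le2HSA\,d^\mu(x).$$

This holds for every $\pi$ and every $x$ whose state some policy reaches at step $h$ with probability at least $\omega/(2HS)$.

Run $\mu$ for $n_1$ episodes. Call a transition $(x,s')$ *known* if it occurs at least $C_1H^2L$ times, for a large constant $C_1$. Let $\tilde P(s'\mid x)$ be the empirical conditional frequency on known transitions, and zero elsewhere. By Bernstein's inequality for the binomial counts of $x$ and $(x,s')$:

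- on known transitions, $\tilde P/P\in[e^{-1/H},e^{1/H}]$, where $P$ is the true kernel;
- on the others, $d^\mu(x)P(s'\mid x)\le2C_1H^2L/n_1$.

The probability that any given $\pi$ uses an unknown transition is thus at most

$$\omega/2+HS^2A\cdot2HSA\cdot2C_1H^2L/n_1.$$

This is at most $\omega$ for some $n_1=\mathrm{poly}(H,S,A)L/\omega$.

Let $d_\circ^\pi(x)$ be the probability of reaching $x$ through known transitions only. Let $\tilde d^\pi$ be the occupancy measure under the substochastic kernel $\tilde P$. Then, for all $\pi$,

$$e^{-1}\tilde d^\pi\le d_\circ^\pi\le e\,\tilde d^\pi,\qquad\sum_x\big(d^\pi(x)-d_\circ^\pi(x)\big)\le H\omega.\tag{7}$$

**Collecting the data.** The occupancy measures $\tilde d^\pi$ form a convex set. Let $\lambda=\tilde d^{\pi_0}$ maximize $\sum_x\log\tilde d^\pi(x)$, where the sum is over triples reachable under $\tilde P$. First-order optimality gives

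$$\sum_x\tilde d^\pi(x)/\lambda(x)\le HSA\quad\text{for all }\pi.\tag{8}$$

Set $N(x)=\lfloor n\lambda(x)/6\rfloor$ if $n\lambda(x)\ge24L$, and $N(x)=0$ otherwise. Run $\pi_0$ for $n$ new episodes. By (7) and Chernoff's bound, each $x$ is visited at least $N(x)$ times, except with probability $e^{-L}$. Build $\hat G$ from the first $N(x)$ draws at each $x$, using a fixed law when $N(x)=0$.

To see that these draws can be treated as independent, generate an i.i.d. sequence for each $x$ in advance and reveal one entry per visit. The counts are fixed before this phase, and $\hat G$ uses fixed prefixes of these sequences.

Let $\beta(x)=\min\{2H,10L/(\eta N(x))\}$. In both cases of the definition of $N(x)$, we have $\beta(x)\le120L/(\eta n\lambda(x))$. By (7) and (8),

$$\max_\pi\sum_xd^\pi(x)\beta(x)\le2H^2\omega+\frac{120e\,HSAL}{\eta n}\le\frac\varepsilon{200}\tag{9}$$

for some $n=O(H^3SAL/\varepsilon^2)$.

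**Proof of Theorem 5.** Define $U_{H+1}=0$ and

$$U_h(s)=\min\Big\{2H,\ \max_b\big[2\beta(h,s,b)+2\eta H+(1+1/H)\,\mathbb E_{h,s,b}U_{h+1}\big]\Big\}.$$

These functions are fixed before the last phase. By (9), $U_1(s_1)\le e(\varepsilon/100+2\eta H^2)<\varepsilon/16$.

The variance of $U_{h+1}$ is at most $2H\,\mathbb EU_{h+1}$. Bernstein's inequality therefore gives, at each $x$ with $N(x)>0$,

$$\hat{\mathbb E}U_{h+1}\le(1+1/H)\,\mathbb EU_{h+1}+3H^2L/N(x).$$

Since $\eta\le H^{-2}$ and $U_{h+1}\le2H$, the last term can be replaced by $\beta(x)$ at every $x$. Thus $U$ satisfies the hypothesis of Lemma B.3 in both directions between $G$ and $\hat G$.

By Lemma B.2, statement (5) now holds at $(1,s_1)$. The Nash version of the argument in Appendix B.3 uses (5) only there, so the output is an $\varepsilon$-sandwich. All concentration events after the call to [8] fail with total probability at most $\delta/2$, by the choice of $L$.

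For Markov selection, enlarge $L$ as in Appendix B.4. Lemma B.3 from $\hat G$ to $G$, together with (9), bounds the error of every Markov profile at the root by $\varepsilon/200+6\eta H^2\le\varepsilon/8$. Conclude as in Appendix B.4. ∎

## D Proofs for Section 6

**Proof of Theorem 6.** Fix $h$ and work in the span of the features. By [11, Theorem 4.4], there is a distribution $w$ on a set $\mathcal C_h$ of $\tilde O(d)$ state-action pairs such that, with $\Gamma=\sum_{j\in\mathcal C_h}w_j\chi_j\chi_j^\top$, every feature vector satisfies $\chi^\top\Gamma^{-1}\chi\le2d$.

Query each pair in $\mathcal C_h$ a total of $N=\lceil dH^2L'/\rho^2\rceil$ times, where $L'=\log(4mH|\mathcal C_h||\Theta|/\delta)$. For each coordinate of each $(r,r)+z_{h+1}^\theta(s')$, fit the empirical means by least squares with weights $w$. Clip the predictions to $[0,H-h+1]$.

The functions $z_{h+1}^\theta$ are independent of the step-$h$ samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all errors $e_j$ of these empirical means, at all steps, satisfy $|e_j|\le H\sqrt{L'/(2N)}$. By Cauchy–Schwarz, every prediction error is then at most

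$$\Big|\sum_jw_je_j\,\chi^\top\Gamma^{-1}\chi_j\Big|\le\sqrt{\chi^\top\Gamma^{-1}\chi}\,\max_j|e_j|\le\rho.$$

Clipping does not increase the error, so Lemma B.1 applies in the true game with $\tau=3\varepsilon/4$. Part (ii) gives (S1), since $\tau-4H\rho\ge\varepsilon/2$ and $3H\rho\le\varepsilon/4$. Part (i) gives (S2), since $\tau+2H\rho\le\varepsilon$. The number of queries is $H\cdot\tilde O(d)\cdot N=\tilde O(md^2H^5/\varepsilon^2)$. ∎
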